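# An approximation scheme for one-machine earliness-tardiness scheduling with distinct due dates and a bounded slope ratio

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper is about non-preemptive one-machine scheduling with distinct due dates and positive earliness and tardiness penalties $\alpha_j,\beta_j$. The quotients $\alpha_j/p_j$ and $\beta_j/p_j$ are the slopes that appear in the continuous assignment relaxation of the problem. Let $\kappa$ be the ratio of the largest slope to the smallest. For fixed $\kappa$ and $\epsilon$, we compute a $(1+\epsilon)$-approximate schedule deterministically with $n^{1+o(1)}(\log T)^{O(1)}$ operations, where $T$ is the horizon. Processing times and due dates are arbitrary integers. The scheme follows from a theorem on irregular cost functions whose Lipschitz constants are at most the processing times. The bound on $\kappa$ cannot be dropped: unless P = NP, no ratio $\kappa^{1-\eta}$ is achievable in general, and no ratio $n^{1-\eta}$ is achievable for unit penalties, for any $\eta>0$.

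## 1 Introduction

In the basic model of Just-in-Time scheduling, $n$ tasks are run without preemption on one machine. Task $j$ has a processing time $p_j$ and a due date $d_j$, and completing it at time $C_j$ costs $\max(\alpha_j(d_j-C_j),\beta_j(C_j-d_j))$. We denote the minimization of the total cost by ETSP. It is NP-hard even for unit penalties [6]. Sourd [14] obtained a polynomial lower bound for ETSP from the continuous assignment problem, and expressed the hope that approximation algorithms with a performance guarantee would follow.

Few guarantees are known. Approximation schemes exist for variants with a common due date [11] or a constant number of due dates [8]. For arbitrary due dates, Müller-Hannemann and Sonnikow [13] ruled out every ratio $O(b^n)$ with $b$ constant, unless P = NP. They obtained constant ratios, in pseudopolynomial time, when the processing times are within a constant factor of each other and so are the penalties. To our knowledge, no approximation scheme was known even for that class.

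In this paper, we show that a parameter of Sourd's relaxation governs the approximability of ETSP. Away from the due date, his cost function for task $j$ has slopes $-\alpha_j/p_j$ and $\beta_j/p_j$. We define the *slope ratio*

$$\kappa=\frac{\rho_{\max}}{\rho_{\min}},\qquad \rho_{\max}=\max_j\frac{\max(\alpha_j,\beta_j)}{p_j},\qquad \rho_{\min}=\min_j\frac{\min(\alpha_j,\beta_j)}{p_j}.$$

For every fixed $\kappa$, we give an approximation scheme whose running time is almost linear in $n$ and polylogarithmic in the horizon. It covers the class of [13]. It also covers instances with processing times of arbitrarily different magnitudes, provided that the penalties are proportional to them [15] up to a constant factor. The dependence on $\kappa/\epsilon$ is doubly exponential, so the result is a theoretical one.

Section 2 states a general theorem for irregular cost functions and reduces it to a sequencing problem, which is solved in Section 3. Section 4 derives the scheme for ETSP and shows its limits: the problem becomes inapproximable when $\kappa$ is unrestricted or when there is a second machine.

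## 2 Problem description

### 2.1 Irregular costs with bounded slopes

The tasks of $\mathcal J=\{1,\dots,n\}$ have positive integer processing times, and we write $p(A)=\sum_{j\in A}p_j$. The horizon is an integer $T\ge\max(2,p(\mathcal J))$. A *schedule* is a vector $S$ of integer start times such that the intervals $[S_j,S_j+p_j)$ are disjoint and contained in $[0,T]$. Its cost is $\Phi(S)=\sum_j\varphi_j(S_j)$, where the functions $\varphi_j:\mathbb R\to\mathbb R$ satisfy

$$|\varphi_j(t)-\varphi_j(t')|\le p_j\,|t-t'|\qquad\forall\,t,t'. \tag{1}$$

Neither monotonicity nor convexity is assumed. In the model of [14], a task run without preemption costs $\varphi_j(t)=\int_t^{t+p_j}f_j$, and (1) holds whenever $f_j$ is 1-Lipschitz.

The *distance* between two vectors of dates is $D(S,S')=\sum_jp_j|S_j-S'_j|$. By (1), $|\Phi(S)-\Phi(S')|\le D(S,S')$.

**Theorem 1.** *Assume (1). Let $r$ be a vector of integer dates in $[-T,T]$, not necessarily a schedule, and let $0<\epsilon<1$. A deterministic algorithm computes a schedule $S$ such that*

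$$\Phi(S)\le\Phi(S^\star)+\epsilon\,D(S^\star,r)\qquad\text{for every schedule }S^\star .$$

*It uses $2^{2^{O(1/\epsilon)}}\,n^{1+o(1)}(\log T)^{O(1)}$ arithmetic operations and evaluations of the $\varphi_j$.*

Errors proportional to the distance from a reference solution were used by Ailon, Begleiter and Ezra [2] for learning rankings. Our proof also borrows shifted dissections and portals from Arora [3], and the trimming of lists from knapsack algorithms [9]. Lemma 2 is a variant of the inequality of Diaconis and Graham [4]; weighted versions are given by Kumar and Vassilvitskii [12].

The main obstacle for dynamic programming is that the set of tasks moved across a given date has no short description. We get round it by letting a task that moves far away keep its place in all the smaller subproblems, from which it is deleted afterwards. A subproblem then depends on the rest of the schedule through a single number.

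### 2.2 Orders and distances

The *midpoint* of $j$ in $S$ is $S_j+p_j/2$. For two schedules or orders, let $K$ be the sum of $p_ip_j$ over the *inverted* pairs $\{i,j\}$, that is, the pairs that they rank differently. We identify an order with the schedule that runs it from date 0 without idle time. Between two orders, the start time of $j$ changes by at most the total length of the tasks inverted with $j$. Hence

$$D(\sigma,\sigma')\le 2K(\sigma,\sigma'). \tag{2}$$

**Lemma 2.** *Let $S$ be a schedule with midpoints $x_j$. Let $y_j$ be real numbers, and let $\sigma$ be any order along which $y_j$ is nondecreasing. Then $K(S,\sigma)\le 8\sum_jp_j|x_j-y_j|$.*

*Proof.* Let $e_j=|x_j-y_j|$. An inverted pair satisfies $|x_i-x_j|\le e_i+e_j$. We charge it to a member with the larger value of $e$. The tasks paired with $j$ and charged to $j$ then have their midpoints within $2e_j$ of $x_j$. Among those on one side of $j$, let $i$ be the furthest. Since tasks do not overlap, those on this side have total length at most $2|x_i-x_j|\le4e_j$. So $j$ is charged at most $8p_je_j$. □

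**Lemma 3.** *In time $O(n\log T)$, one can compute a schedule $S^0$ such that $D(S^0,r)\le17D(S^\star,r)$ for every schedule $S^\star$.*

*Proof.* Sort the tasks by $y_j=r_j+p_j/2$, and let $S^0$ minimize $D(\cdot,r)$ among the schedules with this order. The variables are the idle times preceding the tasks, which form a nondecreasing sequence of integers in $[0,T-p(\mathcal J)]$. A separable convex function is minimized under such chain constraints in time $O(n\log T)$ [1].

For the analysis, fill the idle time of $S^\star$ with unit tasks, and give each of them a value $y$ equal to its midpoint. Sort all the tasks by $y$, consistently with the order of $S^0$. By Lemma 2 and (2), this gives a schedule at distance at most $16D(S^\star,r)$ from $S^\star$. Its distance from $r$ is at most $17D(S^\star,r)$, and $S^0$ is at least as close. □

### 2.3 Removing the idle time

Let $\gamma\le1$ be a power of $1/2$. For an integer $z$, let $\langle z\rangle_\gamma$ be obtained by keeping the sign and the first $1+\log_2(1/\gamma)$ binary digits of $z$, the other digits being set to zero. This number lies between $0$ and $z$, and $|z-\langle z\rangle_\gamma|\le\gamma|z|$. It takes $O(\gamma^{-1}\log Z)$ values for $|z|\le Z$.

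**Lemma 4.** *Given $S^0$ and $\gamma$, one can add $O(n\gamma^{-1}\log T)$ tasks of cost zero to $\mathcal J$, obtaining a set $\mathcal I$ with $p(\mathcal I)=T$, and compute an order $\pi^0$ of $\mathcal I$ with the following property. For every schedule $S^\star$ of $\mathcal J$, some order $\pi^\star$ of $\mathcal I$ satisfies*

$$\Phi(\pi^\star)\le\Phi(S^\star)+17\gamma D(S^0,S^\star),\qquad D(\pi^0,\pi^\star)\le84D(S^0,S^\star).$$

*Proof.* Let $H=T-p(\mathcal J)$. Let $u^0_j$ and $u^\star_j$ be the total idle time before $j$ in $S^0$ and in $S^\star$. Let $U$ consist of $0$, $H$ and all the numbers $u_j^0+\langle z\rangle_\gamma$ that lie in $[0,H]$. We add one task for each interval between consecutive points of $U$, with the length of that interval. A schedule in which the idle time before each task belongs to $U$ is represented by an order of $\mathcal I$ in which the added tasks appear in their natural order. Let $\pi^0$ represent $S^0$.

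Write $D_0=D(S^0,S^\star)$ and $\Delta_j=|u_j^\star-u_j^0|$. Lemma 2 gives $K(S^0,S^\star)\le8D_0$. Moreover, $\Delta_j$ is at most $|S^\star_j-S^0_j|$ plus the length of the tasks inverted with $j$. Therefore $\sum_jp_j\Delta_j\le17D_0$.

Replace each $u_j^\star$ by the nearest point of $U$, taking the smaller one in case of a tie. This rounding is monotone, so it yields a schedule with the same order as $S^\star$. Let $\pi^\star$ represent it. Since $u_j^0+\langle u_j^\star-u_j^0\rangle_\gamma\in U$, task $j$ moves by at most $\gamma\Delta_j$, which proves the first inequality.

The added tasks inverted with $j$ between $\pi^0$ and $\pi^\star$ have total length at most $2\Delta_j$, and no two added tasks are inverted. So $K(\pi^0,\pi^\star)\le8D_0+34D_0$, and (2) gives the second inequality. □

Every order of $\mathcal I$ yields a schedule of $\mathcal J$ with the same cost. It remains to find a good order.

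## 3 Solving the sequencing problem

In this section, $\mathcal I$ has $N\ge2$ tasks of total length $T$, and $c_j$ is the midpoint of $j$ in $\pi^0$. We fix an integer $b\ge2$ and set $\Lambda=2^b$.

### 3.1 Cells and moves

A *grid* is given by two integers $o\in\{0,\dots,b-1\}$ and $\nu\in\{0,\dots,\Lambda-2\}$. For $k\ge0$, let

$$L_k=2^{-o}\Lambda^k,\qquad \omega_k=L_0+\dots+L_{k-1}.$$

The *cells of level $k$* are the intervals $[g,g+L_k)$ with $g\in\nu\omega_k+L_k\mathbb Z$. A cell $Q$ of level $k\ge1$ is the union of $\Lambda$ cells of level $k-1$, its *children* $Q_1,\dots,Q_\Lambda$ from left to right. Let $h=O(\log T)$ be the least integer with $L_{h-1}>T$. Either $\nu=0$ or $T<\nu\omega_h<L_h$, so one cell of level $h$ contains $[0,T]$. We call it the *root*.

Let $\mathcal I(Q)=\{j:c_j\in Q\}$ and $p(Q)=p(\mathcal I(Q))$. Let $s(Q)$ be the total length of the tasks whose midpoint $c_j$ is to the left of $Q$. A cell is *trivial* if $|\mathcal I(Q)|\le1$. Cells of level 0 are trivial because $L_0\le1$.

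**Remark 1.** *If a cell of level $k$ contains the midpoints of at least two tasks of a schedule, these tasks have total length less than $2L_k$. Indeed, the distance between the extreme midpoints is at least half of that length. In particular, $p(Q)<2L_k$ for a nontrivial cell $Q$ of level $k$.*

For an order $\sigma$ of $\mathcal I(Q)$ and an integer *shift* $z$, let $F(\sigma,z)$ be the cost of running $\sigma$ without idle time from date $s(Q)+z$. By (1),

$$|F(\sigma,z)-F(\sigma,z')|\le p(Q)\,|z-z'|. \tag{3}$$

Let $Q$ be a nontrivial cell of level $k$, and write $L=L_{k-1}$, so that $p(Q)<2\Lambda L$. A *move* at $Q$ is a partial map $\mu$ from $\mathcal I(Q)$ to $\{1,\dots,\Lambda\}$. Its *mass* $M$ is the total length of the tasks in its domain. Let $A_a=\mu^{-1}(a)$, and let $R_a$ be the part of the domain that lies in $\mathcal I(Q_a)$.

Given orders $\sigma_a$ of the sets $\mathcal I(Q_a)$, the move defines the following order of $\mathcal I(Q)$:

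$$\mu[\sigma_1,\dots,\sigma_\Lambda]=A_1,\ \sigma_1\setminus R_1,\ A_2,\ \sigma_2\setminus R_2,\ \dots,\ A_\Lambda,\ \sigma_\Lambda\setminus R_\Lambda .$$

Each $A_a$ is listed as in $\pi^0$. When this order is run with shift $z$, the block $\sigma_a\setminus R_a$ starts at $s_a=s(Q_a)+z_a$, where

$$z_a=z+\sum_{a'\le a}p(A_{a'})-\sum_{a'<a}p(R_{a'}).$$

The block $A_a$ starts at $t_a=s_a-p(A_a)$. Note that $|z_a-z|\le M$. We define

$$G=\sum_a\Big(\sum_{j\in A_a}\varphi_j(t_a)-\sum_{j\in R_a}\varphi_j(s_a)\Big),\qquad X=\sum_a\ \sum_{\substack{i,j\in A_a\\ i<j}}p_ip_j .$$

None of these quantities depends on the orders $\sigma_a$. The next lemma says that the children can be optimized separately, with all their tasks in place.

**Lemma 5.** *For any orders $\sigma_1,\dots,\sigma_\Lambda$,*

$$\Big|F(\mu[\sigma_1,\dots,\sigma_\Lambda],z)-\sum_aF(\sigma_a,z_a)-G\Big|\le2LM+X .$$

*Proof.* A task of $A_a$ starts at $t_a$ plus the length of its predecessors in $A_a$. By (1), evaluating these tasks at $t_a$ causes a total error of at most $X$.

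Now compare the cost of the block $\sigma_a\setminus R_a$ with $F(\sigma_a,z_a)-\sum_{j\in R_a}\varphi_j(s_a)$. A task $j\notin R_a$ contributes an error of at most $p_j$ times the length of its predecessors in $\sigma_a$ that belong to $R_a$. A task $j\in R_a$ contributes at most $p_j$ times the length of all its predecessors in $\sigma_a$. The error is therefore at most the sum of $p_ip_j$ over the pairs of $\mathcal I(Q_a)$ that meet $R_a$. This sum is zero if $Q_a$ is trivial. Otherwise it is at most $p(R_a)p(Q_a)\le2Lp(R_a)$, by Remark 1. Summing over $a$ ends the proof. □

### 3.2 A short list of moves

Let $\Gamma=(\Lambda\log_2N)^{\Lambda^2}\log_2T$. Quantities attached to a move $\mu'$ are written with a prime.

**Lemma 6.** *For a nontrivial cell $Q$ and a shift $z$, one can compute with $|\mathcal I(Q)|\,\Gamma^{O(1)}$ operations a list $\mathcal M(Q,z)$ of $\Gamma^{O(1)}$ moves with the following property. For every move $\mu$ at $Q$, some $\mu'\in\mathcal M(Q,z)$ satisfies*

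$$M'\le2M,\qquad|z'_a-z_a|\le2M/\Lambda\ \ \forall a,\qquad G'\le G+26LM,\qquad X'\le X+3LM .$$

*Proof.* Let $s=s(Q)+z$ and $\psi_j=\varphi_j-\varphi_j(s)$. Each moved task appears in $G$ once with each sign, so $\varphi_j$ can be replaced by $\psi_j$ in $G$.

We attach to $\mu$ a vector $v(\mu)$ with $O(\Lambda^2)$ coordinates. One coordinate is $M$. The others are, for every $a$ and every date $\tau\in\{s,s+L,\dots,s+2\Lambda L\}$,

$$p(A_a),\quad p(R_a),\quad\frac1{2\Lambda L}\sum_{j\in A_a}p_j^2,\quad\frac1{2\Lambda L}\sum_{j\in A_a}\psi_j(\tau),\quad\frac1{2\Lambda L}\sum_{j\in R_a}\psi_j(\tau).$$

This vector is additive over moves with disjoint domains. A task contributes at most $p_j$ in absolute value to each coordinate, so $\|v(\mu)\|_\infty=M$.

We first build a list in which every $\mu$ has a representative $\mu'$ with

$$\|v(\mu')-v(\mu)\|_\infty\le M/\Lambda^2. \tag{4}$$

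Place the tasks of $\mathcal I(Q)$ at the leaves of a binary tree of height at most $\lceil\log_2N\rceil$, and let $\xi=1/(2\Lambda^2\lceil\log_2N\rceil)$. The list of a leaf contains the $\Lambda+1$ moves involving at most that task. At an internal node, form all the unions of one move from each of the two lists below it. Two nonempty unions are *equivalent* if they have the same integer $g=\lfloor\log_2M\rfloor$ and the same integer vector $\lfloor v/(\xi2^g)\rfloor$. Keep the empty move and one union from each class. There are $O(\log T)\,(O(1/\xi))^{O(\Lambda^2)}=\Gamma^{O(1)}$ classes. Storing each union as two pointers gives the announced running time.

By induction, a move $\mu$ whose domain lies below a node of height $i$ is represented there with error at most $((1+\xi)^i-1)M$. Indeed, the union of the representatives of its two halves has error at most $((1+\xi)^{i-1}-1)M$, and hence mass at most $(1+\xi)^{i-1}M$. Replacing this union by an equivalent one adds at most $\xi$ times that mass to the error. At the top of the tree, the error is at most $(e^{1/(2\Lambda^2)}-1)M\le M/\Lambda^2$, which is (4).

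We now deduce the four inequalities from (4). The first is immediate. Each of $z_a$, $s_a$ and $t_a$ involves at most $2\Lambda$ coordinates of $v$, so it changes by at most $2M/\Lambda\le4L$. This proves the second.

The date $t_a$ lies in $[s,s+2\Lambda L]$. Choose $\tau$ within $L$ of $t_a$, and hence within $5L$ of $t'_a$. By (1) and (4),

$$\Big|\sum_{j\in A'_a}\psi_j(t'_a)-\sum_{j\in A_a}\psi_j(t_a)\Big|\le5L\,p(A'_a)+\frac{2LM}{\Lambda}+L\,p(A_a).$$

The sum of these bounds over $a$ is at most $13LM$. The same estimate holds for $R_a$ and $s_a$, which proves the third inequality.

Finally, $2X=\sum_a\big(p(A_a)^2-\sum_{j\in A_a}p_j^2\big)$. For each $a$, the first term changes by at most $4\Lambda L\cdot M/\Lambda^2$ and the second by at most $2\Lambda L\cdot M/\Lambda^2$. So $X$ changes by at most $3LM$. □

### 3.3 The dynamic program

Let $\gamma$ be the largest power of $1/2$ not exceeding $1/(\Lambda h)$, and write $\langle z\rangle$ for $\langle z\rangle_\gamma$. We define an order $\sigma(Q,z)$ of $\mathcal I(Q)$ recursively.

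- If $Q$ is trivial, $\sigma(Q,z)$ is the only order of $\mathcal I(Q)$.
- Otherwise, for each $\mu\in\mathcal M(Q,z)$, compute its shifts $z_a$ and form the order $\mu[\sigma(Q_1,\langle z_1\rangle),\dots,\sigma(Q_\Lambda,\langle z_\Lambda\rangle)]$. Among these orders, $\sigma(Q,z)$ is one that minimizes $F(\cdot,z)$.

The output is $\sigma(\text{root},0)$. Every shift reached by the recursion is a rounded integer of absolute value at most $hT$. So there are $O(\Lambda h\log(hT))$ shifts per cell, and the result for each is stored. The cells of one level contain $N$ tasks in total. The program therefore uses $N\Gamma^{O(1)}$ operations.

We compare the output with orders of the following form. A *plan* chooses an arbitrary move $\mu_Q$ at each nontrivial cell. It defines orders $\pi_Q=\mu_Q[\pi_{Q_1},\dots,\pi_{Q_\Lambda}]$, starting from the trivial cells. Let $W(Q)$ be the sum of $LM+X$ over the moves of the plan at $Q$ and at its descendants, each move being taken with the value of $L$ of its own cell.

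**Lemma 7.** *For every plan, every cell $Q$ of level $k\le h$ and every shift $z$,*

$$F(\sigma(Q,z),z)\le F(\pi_Q,z)+47\,W(Q)+2k\gamma\,p(Q)|z| .$$

*Proof.* The claim is clear for trivial cells, and we argue by induction on $k$. Let $\mu=\mu_Q$, let $\mu'$ be given by Lemma 6, and let $\sigma_a=\sigma(Q_a,\langle z'_a\rangle)$. The order $\mu'[\sigma_1,\dots,\sigma_\Lambda]$ is a candidate for $\sigma(Q,z)$. By Lemmas 5 and 6,

$$F(\sigma(Q,z),z)\le\sum_aF(\sigma_a,z'_a)+G+X+33LM. \tag{5}$$

For each child, we use (3) to pass from $z'_a$ to $\langle z'_a\rangle$, then the induction hypothesis, then (3) again to return to $z'_a$ and to pass to $z_a$. This gives

$$F(\sigma_a,z'_a)\le F(\pi_{Q_a},z_a)+47\,W(Q_a)+p(Q_a)\Big(2k\gamma|z'_a|+\frac{2M}\Lambda\Big).$$

We have $|z'_a|\le|z|+2M$, $k\gamma\le1/\Lambda$ and $p(Q)<2\Lambda L$. The last terms therefore sum to at most $2k\gamma\,p(Q)|z|+12LM$. Lemma 5, applied to $\mu$, gives

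$$\sum_aF(\pi_{Q_a},z_a)+G\le F(\pi_Q,z)+2LM+X.$$

Substituting in (5), we obtain

$$F(\sigma(Q,z),z)\le F(\pi_Q,z)+47\sum_aW(Q_a)+47LM+2X+2k\gamma\,p(Q)|z|,$$

which implies the claim. □

### 3.4 Existence of a good grid

**Lemma 8.** *For every order $\pi^\star$ of $\mathcal I$, there is a grid for which the dynamic program returns an order of cost at most $\Phi(\pi^\star)+\frac{440}{b}D(\pi^0,\pi^\star)$.*

*Proof.* Let $x_j$ be the midpoint of $j$ in $\pi^\star$, and let $\delta_j=|x_j-c_j|$. This is an integer, at most $T$. Fix a grid. If $\delta_j\ge1$, define $k_j\in\{1,\dots,h\}$ by

$$L_{k_j-1}\le\delta_j<L_{k_j}.$$

We call such a task *mobile* if $c_j$ and $x_j$ lie in the same cell $Q$ of level $k_j$.

For a mobile task, let $Q_a$ be the child of $Q$ that contains $x_j$. Let $y_j$ be the left endpoint of $Q_a$, and let $e_j=L_{k_j-1}$. If $Q$ is nontrivial, set $\mu_Q(j)=a$. For every other task, set $y_j=c_j$ and $e_j=\delta_j$. These rules define a plan, and $|x_j-y_j|\le e_j$ for all $j$. Let $E=\sum_jp_je_j$.

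We first show that $\pi_{\text{root}}$ is sorted by $y$. Let $y_j^k=y_j$ if $j$ is mobile with $k_j\le k$, and $y_j^k=c_j$ otherwise. This date lies in the cell of level $k$ that contains $c_j$. We claim that $\pi_Q$ is sorted by $y^k$ for every cell $Q$ of level $k$. This is obvious if $Q$ is trivial. Otherwise, the tasks of $A_a$ have $y^k$ equal to the left endpoint of $Q_a$. The tasks of $\pi_{Q_a}\setminus R_a$ have $y^k=y^{k-1}\in Q_a$ and are sorted by induction. The claim follows, and $y^h=y$. Lemma 2, (2) and (1) now give

$$\Phi(\pi_{\text{root}})\le\Phi(\pi^\star)+16E .$$

For each move of the plan, the tasks of $A_a$ have their midpoints $x_j$ in $Q_a$. By Remark 1, either $|A_a|\le1$ or $p(A_a)<2L$. Hence $X\le LM$ for each move, and $W(\text{root})\le2E$. By Lemma 7 with $z=0$, the output costs at most $\Phi(\pi^\star)+110E$.

It remains to show that the average of $e_j$ over the $b(\Lambda-1)$ grids is at most $4\delta_j/b$. We may assume $\delta_j\ge1$. Let $i=(\lfloor\log_2\delta_j\rfloor+o)\bmod b$. This integer takes each value in $\{0,\dots,b-1\}$ once as $o$ varies, and

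$$2^i\le\delta_j/L_{k_j-1}<2^{i+1}.$$

So the average of $L_{k_j-1}$ is at most $2\delta_j/b$.

Now fix $o$ and write $k=k_j$. Since $(\Lambda-1)\omega_k<L_k$, the points of the sets $\nu\omega_k+L_k\mathbb Z$, for $0\le\nu\le\Lambda-2$, are at mutual distances at least $\omega_k\ge L_{k-1}$. At most $2^{i+1}$ of them lie in the interval $(\min(c_j,x_j),\max(c_j,x_j)]$. So $j$ fails to be mobile for at most $2^{i+1}$ values of $\nu$. The fraction of grids for which this happens is at most

$$\frac1b\sum_{i=0}^{b-1}\frac{2^{i+1}}{\Lambda-1}=\frac2b .$$

The average of $e_j$ is thus at most $4\delta_j/b$, and some grid has $E\le4D(\pi^0,\pi^\star)/b$. □

*Proof of Theorem 1.* Let $b=\lceil10^6/\epsilon\rceil$. Compute $S^0$ by Lemma 3, so that $D(S^0,S^\star)\le18D(S^\star,r)$ for every $S^\star$. Apply Lemma 4 with the largest power of $1/2$ not exceeding $1/b$. Run the dynamic program on all the grids and keep the best order. By Lemmas 4 and 8, its cost exceeds $\Phi(S^\star)$ by at most

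$$\frac{17+440\cdot84}{b}\,D(S^0,S^\star)\le\epsilon\,D(S^\star,r).$$

The number of operations is $b\Lambda N\Gamma^{O(1)}$, with $N=O(nb\log T)$. For any constant $c$,

$$c\Lambda^2\log_2\log_2N\le c^2\Lambda^4+(\log_2\log_2N)^2 .$$

Hence $\Gamma^{O(1)}\le2^{O(\Lambda^4)}N^{o(1)}(\log T)^{O(1)}$. Since $\Lambda=2^{O(1/\epsilon)}$, this is the announced bound. □

## 4 Application to earliness-tardiness scheduling

### 4.1 The approximation scheme

In ETSP, the processing times are positive integers, the due dates are nonnegative integers and the penalties are positive rationals. The machine is available from date 0 and may be left idle. Let $T=\max_jd_j+\sum_jp_j$, and let $r_j=d_j-p_j$ be the *ideal start time* of $j$.

**Theorem 9.** *For an instance of ETSP with slope ratio $\kappa$, and $0<\epsilon<1$, a schedule of cost at most $(1+\epsilon)\,\mathrm{OPT}$ can be computed deterministically with $2^{2^{O(\kappa/\epsilon)}}n^{1+o(1)}(\log T)^{O(1)}$ arithmetic operations. A schedule of cost at most $17\kappa\,\mathrm{OPT}$ can be computed with $O(n\log T)$ operations.*

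*Proof.* Some optimal schedule has no idle time between $\max_jd_j$ and its end, so it ends by $T$. Its start times can be taken to be integers. Indeed, for $u$ uniform in $[0,1)$, the start times $\lfloor S_j+u\rfloor$ are feasible. They have the same expected cost as $S$, because the costs are linear between consecutive integers. Let $S^\star$ be such an optimal schedule.

Let $\varphi_j(t)$ be the cost of starting $j$ at $t$, divided by $\rho_{\max}$. Then (1) holds, and every schedule satisfies

$$D(S,r)/\kappa\le\Phi(S)\le D(S,r).$$

Theorem 1, applied with $\epsilon/\kappa$, returns $S$ with $\Phi(S)\le(1+\epsilon)\Phi(S^\star)$. The schedule of Lemma 3 satisfies $\Phi(S^0)\le17D(S^\star,r)\le17\kappa\Phi(S^\star)$. □

**Remark 2.** *Dividing the cost of the output by $1+\epsilon$ gives a lower bound within a factor $1+\epsilon$ of the optimum. For fixed $\kappa$ and $\epsilon$, it is computed in polynomial, rather than pseudopolynomial, time.*

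**Remark 3.** *Over the schedules of Section 2.1, the same scheme applies to any functions that satisfy (1) and $\varphi_j(t)\ge p_j|t-r_j|/\kappa$. They may be non-convex and have many local minima.*

### 4.2 Limits of approximation

The reductions below are gap arguments of the kind used in [13]. The idea of building an obstacle from many short tasks comes from the flow time lower bound of Kellerer, Tautenhahn and Woeginger [10]. For the problem of moving intervals so as to cover a segment, Gaspers et al. [7] found a similar dependence on the ratio of the lengths.

We start from positive integers $q_i$ with sum $mB$, where $m\ge2$, and ask whether they can be *split* into $m$ groups of sum $B$. This question is NP-complete for $m=2$ (Partition). It is also NP-complete with $3m$ integers and $B$ polynomial in $m$ (3-Partition) [5].

All our tasks have $\alpha_j=\beta_j\ge1$, and we call this value the *weight*. Take positive integers $\lambda,g,\ell,w$ and set

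$$Y=m\lambda B+(m-1)g\ell,\qquad V=gw\lambda .$$

We require $4(g-1)\ell\le\lambda$ and $V\ge Y$. The instance has three kinds of tasks.

- There is one *item* of length $\lambda q_i$ and ideal start 0 for each $i$. The total weight of the items is denoted by $\Omega$.
- There is one *barrier* of length $V$ and ideal start $Y$.
- There are $m$ *walls*. Each consists of $g$ tasks of length $\ell$ and weight $w$, whose ideal intervals are consecutive. Wall $i<m$ ideally starts at $i\lambda B+(i-1)g\ell$, and wall $m$ at $Y+V$.

**Lemma 10.** *If a split exists, then $\mathrm{OPT}\le\Omega Y$. Otherwise, $\mathrm{OPT}\ge V/4$.*

*Proof.* With the walls and the barrier on time, $[0,Y]$ contains $m$ gaps of length $\lambda B$. A split fills them with the items, at a cost of at most $\Omega Y$.

Conversely, consider a schedule of cost less than $V/4=gw\lambda/4$. Each wall contains a task displaced by less than $\lambda/4$; choose one and call it a *pin*. The pins appear in their ideal order. An item or the barrier placed after the last pin would be displaced by more than $V/2$, which is too expensive. The barrier cannot precede pin $m-1$, since this pin starts before $Y\le V$. So the barrier lies between the last two pins.

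The items thus occupy the $m$ spaces that precede the pins. Once the barrier is deducted, each space is shorter than $\lambda B+2(g-1)\ell+\lambda/2\le\lambda(B+1)$. The integers $q_i$ in each space therefore sum to at most $B$, and they form a split. □

**Theorem 11.** *Assume that P ≠ NP. Fix $\eta>0$ and a rational $\theta\ge0$. No polynomial algorithm for ETSP achieves any of the following.*

1. *Ratio $\kappa^{1-\eta}$, even when $\alpha_j=\beta_j=p_j$ for all tasks but two.*
2. *Ratio $n^{1-\theta-\eta}$ when $\alpha_j=\beta_j=\lceil p_j^\theta\rceil$ and $\theta<1$.*
3. *Ratio $2^n$ when $\alpha_j=\beta_j=\lceil p_j^\theta\rceil$ and $\theta>1$.*
4. *Ratio $2^n$ on two identical machines, even when $\alpha_j=\beta_j=p_j$ for all tasks.*

*Moreover, for any fixed $\kappa_0>1$, the instances with $\kappa\le\kappa_0$ have no fully polynomial approximation scheme.*

*Proof.* In parts 1 to 3, it suffices to make the gap $V/(4\Omega Y)$ of Lemma 10 exceed the stated ratio.

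1\. Start from Partition, with $\lambda=g=\ell=1$ and $w=\kappa$. The other weights equal the lengths. The gap is $\kappa/(8B(2B+1))$. It exceeds $\kappa^{1-\eta}$ for an integer $\kappa\ge Y$ with polynomially many digits.

2\. Start from 3-Partition, with $\ell=w=1$ and $\lambda=4g\ge8mB$. Then $V=\lambda^2/4$, $Y\le2mB\lambda\le V$, $\Omega\le6mB\lambda^\theta$ and $n\le m\lambda$. The gap is at least $\lambda^{1-\theta}/(192m^2B^2)$. It exceeds $n^{1-\theta-\eta}$ when $g$ is a large enough fixed power of $mB$.

3\. Start from Partition, with $\lambda=g=1$ and $w=\lceil\ell^\theta\rceil$. Then $V\ge\ell^\theta$ and $Y=2B+\ell$, while $\Omega$ and $n$ do not depend on $\ell$. For some $\ell$ with polynomially many digits, $V\ge Y$ and the gap exceeds $2^n$.

4\. Start from Partition. Take items of lengths $q_i$ with ideal start $\ell$, and four long tasks of length $\ell$ with ideal starts $0,0,\ell+B,\ell+B$. A split gives a schedule of cost at most $2B^2$. In a schedule of cost less than $\ell/2$, the long tasks are displaced by less than $1/2$ and the items by less than $\ell/2$. Each machine then runs two long tasks, and its items lie between them in a gap shorter than $B+1$. So a split exists. It suffices to take $\ell=2^{n+3}B^2$.

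For the last assertion, start from 3-Partition with $\lambda=g=\ell=1$, and omit the barrier and the last wall. The weights of the items equal their lengths, and the walls have a fixed rational weight $w\in(1,\kappa_0]$. Every schedule costs at least

$$\sum_jp_j(S_j-r_j)+(w-1)\sum_{j\text{ wall}}|S_j-r_j| .$$

Moreover, $\sum_jp_jS_j\ge\sum_{i<j}p_ip_j$, with equality exactly when there is no idle time. So the cost $\sum_{i<j}p_ip_j-\sum_jp_jr_j$ is attained exactly when there is no idle time and the walls are on time. This is possible if and only if a split exists. Up to the fixed denominator of $w$, the optimum is a polynomially bounded integer, so a fully polynomial scheme would compute it exactly. □

**Corollary 12.** *Assume that P ≠ NP, and fix a rational $\theta\ge0$. With penalties $\alpha_j=\beta_j=\lceil p_j^\theta\rceil$, ETSP has an approximation scheme if $\theta=1$, and no constant-ratio polynomial algorithm otherwise.*

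The case $\theta=0$ is the unweighted problem of Garey, Tarjan and Wilfong [6]. They showed that the maximum deviation from the due dates can be minimized in polynomial time, which gives ratio $n$ for the sum of the deviations. By part 2 of Theorem 11, this exponent is optimal. Likewise, part 1 shows that the exponent of $\kappa$ in the ratio $17\kappa$ is optimal.

## 5 Conclusion

We have shown that one-machine earliness-tardiness scheduling with distinct due dates has an almost linear time approximation scheme whenever the slopes of its continuous assignment relaxation are within a fixed factor of each other. For an unrestricted slope ratio $\kappa$, the achievable guarantee lies between $\kappa^{1-\eta}$ and $17\kappa$ unless P = NP. The method needs only a Lipschitz condition and a linear growth condition, so it also applies to irregular costs.

Two questions are left open. The first is whether the dependence on $\kappa/\epsilon$ can be made singly exponential. The second is whether a scheme exists when only the tardiness slopes are within a fixed factor of each other and the earliness slopes may be arbitrarily larger, as happens with release dates.
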